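# The Value of Weights in Sequential Multiple Testing with Many Homogeneous Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order theory for sequential multiple testing cannot tell good bounded weights from bad ones. We determine what such weights are worth. We consider $J\to\infty$ independent streams with a common pair of simple hypotheses and a known signal fraction bounded away from 0 and 1. The family-wise error is strongly controlled at a level $\alpha$ that is at most polynomially small in $J$ and satisfies $\alpha\log J\to0$. Prior information consists of bounded weights, or of a Markov random field with bounded local log-odds on a graph of bounded degree.

We construct a procedure that learns its weights from the data. Its expected sample size is within $o(1)$ of the minimum under every prior compatible with the given covariates and graph, and it is also minimax up to $o(1)$. Its last stage solves an optimal stopping problem and is not in closed form. When the log-likelihood ratio has bounded densities, an explicit formula gives the optimal saving over unweighted testing, asymptotically to within one observation. The optimality under each prior and the formula extend to an unknown signal count when both error levels are $J^{-o(1)}$ and $o(1/\log J)$.

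## 1 Introduction

Large sequential experiments rarely start from ignorance. Genes come with association scores and pathways, treatments with earlier trials, and voxels with neighbors. An investigator would like this information to shorten the experiment, without the error guarantee depending on its being right.

Bose and Bartroff (2025) proposed adding a log-weight $\log W_j$ to the log-likelihood ratio of stream $j$. With $m$ signals among $J$ streams, their weighted gap procedure controls the family-wise error rate (FWE) by using the threshold $|\log\alpha|+\log\mathcal C_W$, where

$$\mathcal C_W=\max_{|A|=m}\Big(\sum_{j\notin A}W_j\Big)\Big(\sum_{j\in A}W_j^{-1}\Big)$$

is their "price of weighting". They proved that the weights do no harm to first order. Their simulation shows what that theory leaves unexplained: informative weights shorten the experiment, while noisy and misleading weights lengthen it.

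Bounded weights change the optimal expected sample size (ESS) by a bounded amount. To measure their value, one must therefore compare a procedure with all valid competitors to a precision finer than $O(1)$. We do this for many homogeneous streams, in the regime (2.1) below, and obtain three conclusions.

- **Optimal weights can be learned.** One procedure with strong FWE control is within $o(1)$ of the best valid procedure that knows the prior. This holds simultaneously over a class of priors that may include dependent ones, such as Ising models (Theorem 5.1).
- **Weighting need not have a price.** Under every signal set of size $m$, the ESS of the same procedure is at most the unweighted optimum plus $o(1)$ (Theorem 5.1).
- **The gain is explicit.** Under a density condition, we find the optimal saving to within one observation (Theorem 5.2).

For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, and the prior proportional to $\prod_{j\in A}W_j$, the formula for the saving is the prior mean of

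$$\frac{1}{\mu^2\theta(1-\theta)}\log\frac{m(J-m)}{\big(\sum_{j\notin A}W_j^{\theta}\big)\big(\sum_{j\in A}W_j^{-\theta}\big)},\qquad \theta=\frac1{1+\sqrt{1+\rho/2}},\tag{1.1}$$

where $\rho=\lim|\log\alpha|/\log J$. Thus the product that defines $\mathcal C_W$ does govern the answer, but at the true signal set and with the weights raised to a power set by the error level.

Section 2 gives the assumptions and Section 3 reviews earlier work. Section 4 defines the procedure. Section 5 proves the main theorems and treats an unknown signal count. Sections 6 and 7 apply them to random weights. Supporting proofs are in the Appendix.

## 2 Setup and Notations

We observe independent streams $j\in[J]$. Stream $j$ is i.i.d. with law $P_1$ if $j$ belongs to the signal set $A$, and with law $P_0$ otherwise. These laws are distinct, mutually absolutely continuous, and do not depend on $J$. Let $\lambda^j(n)$ be the log-likelihood ratio (LLR) of stream $j$ at time $n$, with ordered values $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(J)}(n)$. We write $\lambda(n)$ for a generic stream.

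A procedure $(T,D)$ stops all streams at a finite stopping time $T$ and reports a set $D$. Auxiliary randomization is allowed and is included in the filtration $(\mathcal F_n)$.

**Definition 2.1 (Admissible Procedures and Optimal ESS).** The class $\Delta_{\alpha,m}$ consists of the procedures with $|D|=m$ and $\mathbb P_A(D\ne A)\le\alpha$ for every $A$ of size $m$. For a prior $\pi$ on these sets, let

$$N(\pi)=\inf_{(T,D)\in\Delta_{\alpha,m}}\mathbb E_\pi T,\qquad \mathbb E_\pi=\sum_A\pi(A)\,\mathbb E_A .$$

Let $N_0$ be the value for the uniform prior.

The prior enters only the objective, and the error constraint remains frequentist. Permuting the streams at random shows that $N_0$ is also the minimax ESS.

Except in Section 5.3, we assume that $m/J$ is bounded away from 0 and 1, and that

$$L:=\log J\to\infty,\qquad \alpha L\to0,\qquad |\log\alpha|/L\to\rho\in[0,\infty).\tag{2.1}$$

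Fix a constant $K_0$. The side information consists of a graph on $[J]$ with degrees at most $K_0$, and of *contexts* $u_j(A)\in[d]$, where $d\le J^{0.02}$. The context $u_j(A)$ may depend on $j$ in any way, but it depends on $A$ only through the status of the neighbors of $j$.

**Definition 2.2 (Compatible Priors).** For $H:2^{[J]}\to\mathbb R$, define the local weights

$$W_j(A)=\exp\{H(A\cup\{j\})-H(A\setminus\{j\})\}.$$

The prior $\pi(A)\propto e^{H(A)}\mathbf 1\{|A|=m\}$ is *compatible* if some $w\in[-K_0,K_0]^d$ satisfies

$$|\log W_j(A)-w_{u_j(A)}|\le\zeta:=J^{-0.01}\quad\text{for all } j,A.$$

For example, given weights with bounded logarithms, take the empty graph and let $u_j$ be the bin of width $J^{-0.015}$ that contains $\log W_j$. For suitable $K_0$, the prior proportional to $\prod_{j\in A}W_j$ is compatible. So are those obtained from it by fixed Lipschitz transformations of the log-weights, including reversal of their signs. Adding the number of signal neighbors to the context covers Ising priors with bounded coupling of either sign. More generally, for a Markov random field on the graph with bounded local log-odds, one can use the bin of $\log W_j(A)$. The numerical exponents are not optimized.

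We also need some large deviation constants. Let $\psi(\theta)=\log E_0e^{\theta\lambda(1)}$. This function is continuous and strictly convex on $[0,1]$, smooth in the interior, and zero at both ends. Its minimum is $\psi(\theta_*)=-C$, where $C$ is the Chernoff information. Define $t\ge 1/C$, $0<\theta_0\le\theta_*\le\theta_1<1$ and $a\le0\le b$ by

$$\begin{gathered}t\{\theta_0\psi'(\theta_0)-\psi(\theta_0)\}=t\{(\theta_1-1)\psi'(\theta_1)-\psi(\theta_1)\}=1,\\ a=t\psi'(\theta_0),\qquad b=t\psi'(\theta_1),\qquad b-a=\rho .\end{gathered}\tag{2.2}$$

The first expression in braces increases from 0 to $C$ on $(0,\theta_*]$, and the second decreases from $C$ to 0 on $[\theta_*,1)$. Hence each $t\ge1/C$ determines $\theta_0$ and $\theta_1$, and $b-a$ increases continuously from 0 to $\infty$ with $t$. So (2.2) has a unique solution. If $\rho=0$, then $\theta_0=\theta_1=\theta_*$ and $a=b=0$. Informally, at time $tL$ the largest null LLR is near $aL$ and the smallest signal LLR is near $bL$.

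The letters $c$ and $K$ denote positive constants that may change between occurrences. Inequalities are asserted for large $J$. All constants and $o(1)$ terms are uniform over graphs, contexts, compatible priors and signal sets.

## 3 Background and Related Work

Song and Fellouris (2017) proved first-order optimality of the gap and gap-intersection procedures for fixed $J$. He and Bartroff (2021) treated other error metrics, and Xing (2026) treats general hard constraints on the configuration. The closest work is Bose and Bartroff (2025), from which we take the weighted LLR (WLLR) and the question. Their results for growing $J$ are first-order and require $J=o(|\log\alpha|^{1/4})$, a regime disjoint from (2.1). First-order results for many streams that stop separately appear in Malloy and Nowak (2014) and Xing and Fellouris (2022).

Finer results are known for a fixed number of hypotheses. Lorden (1977) obtained $o(1)$ optimality for finitely many simple hypotheses. Liu and Song (2026) prove that several sequential multiple testing procedures have bounded excess ESS. Their general bound is proportional to the number of configurations, so it does not resolve constant-order effects as $J$ grows.

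For fixed samples, weighting goes back to Holm (1979) and was developed by Genovese, Roeder and Wasserman (2006). Ignatiadis and Huber (2021) learn weights while retaining error control.

Several of our tools have precedents elsewhere. Counting contexts to compete with an unknown prior is the idea of universal denoising (Weissman et al., 2005). Adding noise to a statistic so that data can be reused is familiar from Dwork et al. (2015). Lemma 5.2 is an exchangeable-pair argument in the style of Chatterjee (2007). Ratios of Rényi divergences also arise in the large-sample comparison of binary experiments (Mu et al., 2021).

## 4 A Self-Weighted Sequential Procedure

Shortly before a valid procedure can stop, nearly every stream has revealed its status. We use the settled streams to estimate weights for the few that remain. Under *every* signal set, those remaining streams approximately form a Poisson process. This allows a Bayesian solution for the Poisson process to carry a frequentist guarantee.

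On rare events we use a *fallback test*. For $M$ streams and level $\gamma$, it takes $\lceil C^{-1}\log((M+1)/\gamma)\rceil$ fresh observations per stream. By Chernoff's bound, with probability at least $1-\gamma$ the fresh LLR is positive exactly for the signals. When the signal count is known, the test reports that many streams with the largest fresh LLRs.

### 4.1 The Reduced Problem

**Definition 4.1 (Reduced Problem).** Let $\nu=(\nu_0,\nu_1)$ be finite measures on $\mathbb R$ with $\nu_1(dz)$ a positive multiple of $e^z\nu_0(dz)$. Draw independent Poisson processes with these intensities. Attach a fresh null stream to each point of the first and a fresh signal stream to each point of the second.

The statistician sees the pooled positions $z=(z_i)$ in random order, and the number $k$ of signals. A rule samples all these streams for a stopping time, possibly zero, and then reports $k$ of them. Let $v(\nu,\gamma)$ be the infimum of the expected time over rules whose overall error probability is at most $\gamma$. Write $v(\nu)=v(\nu,\alpha)$.

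Given $(z,k)$, the signal set has law

$$\Pr(B\mid z,k)\propto\exp\Big(\sum_{i\in B}z_i\Big),\qquad |B|=k.\tag{4.1}$$

Let $V_\Lambda(z,k)$ be the infimum, under (4.1), of the expected time plus $\Lambda$ times the error probability. Put $\alpha'=\alpha(1-2/L^2)$.

**Lemma 4.1 (Properties of the Reduced Problem).** For intensities of total mass at most $J$, the following hold.

(a) $v(\nu,\alpha/2)\le KL$ and $v(\nu,\alpha')\le v(\nu)+K/L$.

(b) $V_\Lambda(z',k)\le\exp\big(\sum_i|z_i'-z_i-s|\big)V_\Lambda(z,k)$ for every real $s$.

(c) $v(\nu)\ge E_\nu V_\Lambda-\Lambda\alpha$ for all $\Lambda\ge0$, with equality for some $\Lambda(\nu)\le KL/\alpha$. Moreover, $E_\nu V_\Lambda^2=O(L^2)$ whenever $\Lambda=O(L/\alpha)$.

(d) If $\|\nu-\nu'\|_{\rm TV}\le J^{-c}$, then $v(\nu)=v(\nu')+o(1)$.

(e) The value $v(\nu)$ is invariant under translation of the positions. Also, $v(r\nu)\le v(\nu)$ for every measurable $r:\mathbb R\to[0,1]$.

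### 4.2 The Procedure and Its Error Control

Fix a sufficiently small $\delta\in(0,10^{-3})$, depending on $P_0,P_1,\rho$. A *design* consists of an integer $n=(t-\delta^3)L+O(1)$ and a margin $\omega\in\{\delta,2\delta\}$. Any design may be used, and constants may depend on it. Define

$$I=[(a-\omega)L,(b+\omega)L],\qquad S=\{j:\lambda^j(n)\in I\},\qquad \hat A=\{j:\lambda^j(n)>(b+\omega)L\}.$$

Let $\Omega$ be the observable event that $|S|\le J^{4\delta}$, no two members of $S$ are neighbors, and

$$\lambda^{(m)}(n)\ge(b-\delta^2)L,\qquad \lambda^{(m+1)}(n)\le(a+\delta^2)L.\tag{4.2}$$

On $\Omega$ we have $0\le m-|\hat A|\le|S|$.

The *table* of a set $A$ counts the streams by context and status:

$$\tau_{u,h}(A)=\#\{j:u_j(A)=u,\ \mathbf 1\{j\in A\}=h\},\qquad u\in[d],\ h\in\{0,1\}.$$

Any table $\tau$ with positive entries defines intensities

$$\nu_h^\tau(\cdot)=\sum_u\tau_{u,h}\,P_h\Big(\lambda(n)\in I,\ \lambda(n)+\log\frac{\tau_{u,1}}{\tau_{u,0}}\in\cdot\Big).\tag{4.3}$$

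The relation $\nu_1^\tau(dz)=e^z\nu_0^\tau(dz)$ holds summand by summand. We abbreviate $v(\nu^\tau)$ to $v(\tau)$, or to $v_{n,\omega}(\tau)$ when the design matters. For each integer table, fix a rule $\mathcal R_\tau$ for this reduced problem with error probability at most $\alpha'$ and expected time at most $v(\nu^\tau,\alpha')+1/L$.

Let $\sigma=\lceil J^{1/2}\rceil$ and $\ell=\lceil J^{1/4}\rceil$. Let $\Xi$ and $\Xi^+$ be the integer points of $[\sigma,2\sigma]^{2d}$ and $[\sigma-\ell,2\sigma+\ell]^{2d}$. Changing one stream's status changes each table entry by at most $K_0+1$. Hence

$$|\Xi^+|\le(1+J^{-c})|\Xi|,\qquad \tau(B)+\Xi\subset\tau(A)+\Xi^+\ \text{ if }|A\triangle B|\le J^{4\delta}.\tag{4.4}$$

**Definition 4.2 (Self-Weighted Procedure).** The procedure $(\hat T,\hat D)$ has four steps.

1. **Screening.** Sample until time $n$. If $\Omega$ fails, go to step 4.
2. **Weighting.** Draw $\xi$ uniformly from $\Xi$ and set $\hat\tau=\tau(\hat A)+\xi$. For $j\in S$, set $\hat W_j=\hat\tau_{u,1}/\hat\tau_{u,0}$ with $u=u_j(\hat A)$.
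3. **Stopping.** Apply $\mathcal R_{\hat\tau}$ to the streams in $S$, in random order, with positions $\lambda^j(n)+\log\hat W_j$ and $k=m-|\hat A|$. If it stops within $L^3$ steps, report the union of $\hat A$ and its decision.
4. **Fallback.** Otherwise, apply the fallback test to all $J$ streams at level $\alpha/L^2$.

For the analysis, put $\tau^+=\tau(A)+\xi^+$, where $\xi^+$ is uniform on $\Xi^+$ and independent of everything else. Let $Z^\tau$ be the configuration of points $\lambda^j(n)+\log(\tau_{u,1}/\tau_{u,0})$, $j\in S$, computed with the true contexts $u=u_j(A)$ and labelled by true status.

**Lemma 4.2 (Screening).** For every $A$ of size $m$:

(a) Each stream lies in $S$ with probability at most $J^{3\delta-1}$, and $\mathbb P_A(\Omega^c)\le J^{-c}$.

(b) $\mathbb P_A(\Omega,\ \hat A\ne A\setminus S)\le\alpha J^{-c}$.

(c) For $\tau\in\tau(A)+\Xi^+$ and every nonnegative function $F$ of labelled configurations,

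$$\mathbb E_A[F(Z^\tau);\,|S|\le J^{4\delta}]\le(1+J^{-c})E_{\nu^\tau}F.$$

In particular, $Z^\tau$ is within $J^{-c}$ in total variation of the labelled Poisson process.

**Proposition 4.1 (FWE Control and ESS Bound).** For all large $J$, $(\hat T,\hat D)\in\Delta_{\alpha,m}$. For every $A$ of size $m$,

$$\mathbb E_A\hat T\le n+\mathbb E_A v(\tau^+)+o(1).$$

The two lemmas and the proposition are proved in the Appendix.

**Remark 4.1 (Computation).** The rule $\mathcal R_\tau$ comes from an optimal stopping problem, for which we have no closed-form solution. FWE control is unaffected if it is replaced by any rule with error probability at most $\alpha'$ in the reduced problem. One such rule stops when the $k$ largest WLLRs have posterior probability at least $1-\alpha'$ of being the signals. Optimality is claimed only for $\mathcal R_\tau$.

## 5 Asymptotic Optimality Analysis

### 5.1 Optimality up to a Vanishing Term

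The lower bound uses two further lemmas, also proved in the Appendix.

**Lemma 5.1 (No Early Stopping).** For every compatible $\pi$ and every $(T,D)\in\Delta_{\alpha,m}$, we have $\mathbb P_\pi(T\le n)\le\alpha+J^{-c}$.

Call a context *common* for $A$ if at least $J^{0.95}$ streams have it, and *rare* otherwise. At most $J^{0.97}$ streams have rare contexts.

**Lemma 5.2 (Calibration).** Let $\pi$ be compatible, and put $\Gamma(A)=\sum_ue^{-w_u}\tau_{u,1}(A)/(J-m)$. With $\pi$-probability at least $1-J^{-c}$,

$$\log(\tau_{u,1}/\tau_{u,0})=w_u+\log\Gamma(A)+O(\zeta)\tag{5.1}$$

for all common $u$ and all $\tau\in\tau(A)+\Xi^+$.

We call such sets $A$ *calibrated*. Note that $|\log\Gamma|\le K_0+|\log(m/(J-m))|$.

**Theorem 5.1 (Optimality without a Price of Weighting).** Under the assumptions of Section 2, the self-weighted procedure satisfies

$$\sup_{\pi\ \mathrm{compatible}}\{\mathbb E_\pi\hat T-N(\pi)\}\to0\qquad\text{and}\qquad\max_{|A|=m}\mathbb E_A\hat T= N_0+o(1).$$

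*Proof.* We show that, for every design,

$$N(\pi)=n+\mathbb E_\pi v(\tau^+)+o(1).\tag{5.2}$$

Proposition 4.1 gives the upper bound, so the first assertion will follow from the lower bound.

Take $(T,D)\in\Delta_{\alpha,m}$ and let $\Lambda=\Lambda(\nu^{\tau^+})$. Given $(A,\xi^+)$, the error probability is at most $\alpha$. Also $T\ge n+(T-n)_+-n\mathbf 1\{T\le n\}$. By Lemma 5.1 and $\alpha L\to0$,

$$\mathbb E_\pi T\ge n+\mathbb E_\pi\big[(T-n)_++\Lambda\mathbf 1\{D\ne A\}\big]-\alpha\,\mathbb E_\pi\Lambda-o(1).\tag{5.3}$$

Condition on $\mathcal G=\sigma(\mathcal F_n,A\setminus S,\tau^+)$. This determines $\Lambda$ and $k=|A\cap S|$. The event

$$\Omega'=\Omega\cap\{\tau^+-\tau(A\setminus S)\in\Xi\}$$

belongs to $\mathcal G$. By Lemma 4.2(a) and (4.4), it has probability at least $1-J^{-c}$.

On $\Omega'$, (4.4) shows that the observed $\tau^+$ has likelihood $1/|\Xi^+|$ under every possible value $B$ of $A\cap S$. The conditional probability of $B$ is therefore proportional to

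$$\exp\Big\{H((A\setminus S)\cup B)+\sum_{j\in B}\lambda^j(n)\Big\},\qquad B\subset S,\ |B|=k.$$

No two members of $S$ are neighbors, so their contexts $u_j$ do not depend on $B$. Adding the elements of $B$ one at a time gives

$$\Big|H((A\setminus S)\cup B)-H(A\setminus S)-\sum_{j\in B}w_{u_j}\Big|\le\zeta|S|.$$

Thus the conditional law is at least $e^{-2\zeta|S|}$ times the law (4.1) with $z_j=\lambda^j(n)+w_{u_j}$. Future observations outside $S$ have a known law and act only as randomization. Hence, on $\Omega'$,

$$\mathbb E_\pi\big[(T-n)_++\Lambda\mathbf 1\{D\ne A\}\mid\mathcal G\big]\ge e^{-2\zeta|S|}V_\Lambda(z,k).$$

Let $\Omega''$ be the part of $\Omega'$ on which $A$ is calibrated and no member of $S$ has a rare context. Its probability is at least $1-J^{-c}$, by Lemmas 5.2 and 4.2(a). On $\Omega''$, (5.1) and Lemma 4.1(b) give

$$V_\Lambda(z,k)\ge e^{-K\zeta|S|}V_\Lambda(Z^{\tau^+}),$$

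and $\zeta|S|\le J^{-c}$. Here $V_\Lambda$ is evaluated at the positions and signal count of the configuration.

Given $(A,\xi^+)$, couple $Z^{\tau^+}$ with the Poisson process by Lemma 4.2(c). By Lemma 4.1(c) and Cauchy–Schwarz, events of probability $J^{-c}$ contribute $o(1)$ to the Poisson expectation of $V_\Lambda$. So (5.3) yields

$$\mathbb E_\pi T\ge n+\mathbb E_\pi\big[E_{\nu^{\tau^+}}V_\Lambda-\Lambda\alpha\big]-o(1)=n+\mathbb E_\pi v(\tau^+)-o(1).$$

This proves (5.2).

For the second assertion, fix any $A$ and any $\tau\in\tau(A)+\Xi^+$. Let $\bar\tau$ be the one-context table obtained by summing over $u$. In (4.3), the context of a point is independent of its label given its position, because every summand has the same ratio $e^z$. The statistician can therefore simulate the contexts and subtract the log-weights. This produces the problem for $\bar\tau$ up to translation, so $v(\tau)\le v(\bar\tau)$.

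Let $\tau^\circ=(J-m,m)$. After their constant log-weights are removed, the intensities for $\bar\tau$ and $\tau^\circ$ differ by at most $6d\sigma J^{3\delta-1}$ in total variation. By Lemma 4.1(d,e), $v(\bar\tau)=v(\tau^\circ)+o(1)$. In particular, (5.2) with $d=1$ and the uniform prior gives, for every design,

$$N_0=n+v_{n,\omega}(\tau^\circ)+o(1).\tag{5.4}$$

Proposition 4.1 now gives $\max_A\mathbb E_A\hat T\le N_0+o(1)$. The reverse inequality follows from the definition of $N_0$. ∎

**Remark 5.1 (The Condition $\alpha\log J\to0$).** This condition is used only in (5.3). A procedure may spend part of its error probability on stopping at once and guessing. That changes its ESS by an amount of order $\alpha\log J$, whatever the weights.

### 5.2 The Value of Prior Information

Put $R=-\psi(\theta_0)/\theta_0-\psi(\theta_1)/(1-\theta_1)>0$, and define

$$G(A)=-\frac1R\left[\frac1{\theta_0}\log\frac{\sum_{j\notin A}W_j(A)^{\theta_0}}{J-m}+\frac1{1-\theta_1}\log\frac{\sum_{j\in A}W_j(A)^{\theta_1-1}}{m}\right].$$

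This quantity is bounded, and it is unchanged when all weights are multiplied by a constant.

**Theorem 5.2 (Value of Weights).** In addition to the assumptions of Section 2, suppose that $\lambda(1)$ has a bounded Lebesgue density under both hypotheses. For every $\epsilon>0$, uniformly over compatible priors,

$$\mathbb E_\pi\lfloor G(A)-\epsilon\rfloor-o(1)\le N_0-N(\pi)\le\mathbb E_\pi\lceil G(A)+\epsilon\rceil+o(1).\tag{5.5}$$

In particular, $|N_0-N(\pi)-\mathbb E_\pi G(A)|\le1+o(1)$.

The proof does not evaluate either optimal stopping problem. It embeds each in the other after a shift of time. For a table $\tau$, let

$$M_\tau(\theta)=\sum_u\tau_{u,0}^{1-\theta}\tau_{u,1}^{\theta},\qquad \Phi(\tau)=\frac1R\left[\frac{\log M_\tau(\theta_0)}{\theta_0}+\frac{\log M_\tau(\theta_1)}{1-\theta_1}\right].$$

**Lemma 5.3 (Comparison).** Assume the density condition. Fix $K_1$ and $\epsilon>0$, and then take $\delta$ sufficiently small. Let $\tau,\tau'$ have totals in $[J/2,2J]$ and all log-odds in $[-K_1,K_1]$. Let $(n,\delta)$ and $(n',2\delta)$ be designs with $|n-n'|\le K_1$. Then

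$$\Phi(\tau)-n\le\Phi(\tau')-n'-\epsilon\quad\Longrightarrow\quad v_{n,\delta}(\tau)\le v_{n',2\delta}(\tau')+o(1).$$

*Proof.* We use the following local limit theorem (Bobkov and Götze, 2024, Theorem 1.1). Consider $n$ i.i.d. variables with mean 0, variance 1, density bounded by $B$, and third absolute moment $\beta_3$. The density of their normalized sum differs uniformly from the standard normal density by at most an absolute constant times $B^2\beta_3/\sqrt n$.

Let $f_n$ be the null density of $\lambda(n)$. The tilted densities $e^{\theta x-\psi(\theta)}f_1(x)$ are uniformly bounded, since $e^{\theta x}\le\max(1,e^x)$. For $\theta$ in a compact subset of $(0,1)$, their third moments are bounded and their variances are bounded away from zero.

Choose $\theta$ with $n\psi'(\theta)=z$. For bounded $w$ and bounded integer $q$, the tilted density of $\lambda(n+q)$ at $z-w$ is then $(1+o(1))(2\pi n\psi''(\theta))^{-1/2}$. Undoing the tilt gives

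$$f_{n+q}(z-w)=f_n(z)\exp\{q\psi(\theta)+\theta w+o(1)\}.\tag{5.6}$$

Let $I_0$ and $I_1$ be the intervals of radius $3\delta L/2$ about $aL$ and $bL$. On $I_h$, (5.6) holds uniformly, with $\theta=\theta_h+O(\delta)$.

Set $q=n'-n$ and

$$x_h=\log\frac{M_\tau(\theta_h)}{M_{\tau'}(\theta_h)}-q\psi(\theta_h),\qquad s=\frac{x_0-x_1}{1+\theta_0-\theta_1}.$$

These numbers are bounded independently of $\delta$. The choice of $s$ makes $x_0-\theta_0s$ and $x_1+(1-\theta_1)s$ equal. Their common value $x$ satisfies

$$x\Big(\frac1{\theta_0}+\frac1{1-\theta_1}\Big)=R\{\Phi(\tau)-\Phi(\tau')+q\}\le-R\epsilon .$$

Let $\nu$ be the intensities (4.3) for $\tau$ and the design $(n,\delta)$. Let $\nu'$ be those for $\tau'$ and $(n',2\delta)$, translated by $s$. Because its window is wider, the truncation in (4.3) does not affect $\nu'$ on $I_0\cup I_1$. Summing (5.6) over contexts gives, for $z\in I_h$,

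$$\nu_0(z)\le f_n(z)M_\tau(\theta_h)e^{O(\delta)},\qquad \nu_0'(z)=f_n(z)M_{\tau'}(\theta_h)e^{q\psi(\theta_h)+\theta_hs+O(\delta)}.$$

The implied constants do not depend on $\delta$. Since $\nu_1=e^z\nu_0$ and $\nu_1'=e^{z-s}\nu_0'$, for small $\delta$ we obtain

$$\nu_h/\nu_h'\le e^{x+O(\delta)}\le1\quad\text{on }I_h,\qquad h=0,1.$$

If $\rho=0$, then $s=0$ and $I_0=I_1$ contains the support of $\nu$. Thus $\nu=r\nu'$ with $r\le1$, and Lemma 4.1(e) applies.

If $\rho>0$, take $\delta<\rho/3$, so that $I_0$ and $I_1$ are disjoint. Set $r=\nu_h/\nu_h'$ on $I_h$ and $r=0$ elsewhere. The measures $\nu_0$ and $r\nu_0'$ agree on $I_0$ and vanish to its left. To its right, both have mass at most $J^{-c}$ by the tail bound (A.1). The symmetric statements hold for $\nu_1$ and $r\nu_1'$. Lemma 4.1(d,e) gives $v(\nu)=v(r\nu')+o(1)\le v(\nu')+o(1)$. ∎

*Proof of Theorem 5.2.* Uncalibrated sets contribute $O(LJ^{-c})$ to (5.2). For calibrated $A$, let $\tau$ be $\tau^+$ with its rare contexts deleted. By Lemmas 4.2(a) and 4.1(d), $v(\tau)=v(\tau^+)+o(1)$. By (5.1),

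$$M_\tau(\theta_0)\sim\Gamma^{\theta_0}\sum_{j\notin A}W_j(A)^{\theta_0},\qquad M_\tau(\theta_1)\sim\Gamma^{\theta_1-1}\sum_{j\in A}W_j(A)^{\theta_1-1}.$$

The factor $\Gamma$ cancels in $\Phi$, so $\Phi(\tau^\circ)-\Phi(\tau)=G(A)+o(1)$. Both $G$ and the log-odds of $\tau$ are bounded independently of $\delta$. We may therefore choose $\delta$ as Lemma 5.3 requires.

With $q=\lfloor G(A)-2\epsilon\rfloor$, that lemma and (5.4) give

$$n+v_{n,\delta}(\tau)\le n+v_{n+q,2\delta}(\tau^\circ)+o(1)=N_0-q+o(1).$$

With $q=\lceil G(A)+2\epsilon\rceil$ and the tables interchanged, they give

$$n+v_{n,2\delta}(\tau)\ge n+v_{n+q,\delta}(\tau^\circ)-o(1)=N_0-q-o(1).$$

Take expectations and apply (5.2) to each of the two designs. Replacing $2\epsilon$ by $\epsilon$ gives (5.5). ∎

**Remark 5.2 (Gaussian Streams).** Here $\psi(\theta)=-\mu^2\theta(1-\theta)/2$. Equations (2.2) give $\theta_1=1-\theta_0$ and $\rho=2(1-2\theta_0)/\theta_0^2$, so $G$ is the expression (1.1).

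**Remark 5.3 (The Last Observation).** The rounding in (5.5) arises only because $q$ must be an integer. For Brownian streams observed in continuous time, the same proof with real $n$ and $q$ gives $N_0-N(\pi)=\mathbb E_\pi G(A)+o(1)$.

### 5.3 Unknown Signal Count

Let $\Delta_{\alpha,\beta,0,J}$ be the class of procedures with $\mathbb P_A(D\setminus A\ne\emptyset)\le\alpha$ and $\mathbb P_A(A\setminus D\ne\emptyset)\le\beta$ for all $A\subset[J]$. Remove the restriction $|A|=m$ from Definition 2.2. Define $N(\pi)$ using this class, and let $N_0$ refer to the uniform prior on all subsets.

**Theorem 5.3 (Unknown Signal Count).** Let the streams and contexts be as in Section 2. Suppose that $J\to\infty$, $(\alpha+\beta)L\to0$ and $|\log(\alpha\wedge\beta)|=o(L)$. For large $J$, there is one procedure in $\Delta_{\alpha,\beta,0,J}$ with $\mathbb E_\pi\hat T=N(\pi)+o(1)$ uniformly over compatible priors. Under the density condition of Theorem 5.2, (5.5) holds with

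$$G(A)=-\frac1C\log\Big(\frac2J\sum_{j\notin A}W_j(A)^{\theta_*}\Big).$$

*Proof.* Use the constants for $\rho=0$. The preceding arguments apply with the following changes.

*Procedure.* Drop (4.2) from $\Omega$. The fallback test reports the streams with positive fresh LLR, and step 4 uses level $(\alpha\wedge\beta)/L^2$. Since $a=b=0$, the bounds (A.2) give directly

$$\mathbb P_A(\hat A\ne A\setminus S)\le J^{-2c}\le(\alpha\wedge\beta)J^{-c}$$

for every $A$. This replaces Lemma 4.2(b). The other parts of that lemma are unchanged.

*Reduced problem.* Require $\nu_1=e^z\nu_0$ and do not reveal $k$. Then (4.1) holds over all subsets, and any subset may be reported. Impose both error constraints, and let $\mathcal R_\tau$ use the levels $(1-2/L^2)(\alpha,\beta)$.

The value is jointly convex in the two levels. A subgradient supplies multipliers $\Lambda_1\le KL/\alpha$ and $\Lambda_2\le KL/\beta$, one for each error type. Lemma 4.1 then holds with the same proof, except that $s=0$ in (b) and translation invariance is lost. The proof of Proposition 4.1 applies to each error type.

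*Lower bound.* Lemma 5.2 holds with $\Gamma=1$, as shown at the end of its proof. Calibrated sets therefore have $|A|/J$ bounded away from 0 and 1. Restricting to them proves Lemma 5.1 with $\alpha+\beta$ in place of $\alpha$. An error within $S$ is an error of the same type in the full problem. So the proof of (5.2) applies with two penalty terms.

*Value.* For $\rho=0$, Lemma 5.3 uses no translation, and $\Phi(\tau)=C^{-1}\log M_\tau(\theta_*)$. Under the uniform prior with $d=1$, calibrated tables have $M_\tau(\theta_*)\sim J/2$. In the proof of Theorem 5.2, replace $\tau^\circ$ by an independent copy of $\tau^+$ drawn under that prior. Average over this copy, using (5.2) in place of (5.4). ∎

## 6 Regime of Random Weights

Return to a known signal count, with $A$ uniformly distributed. Suppose that covariates $U_j$ are observed before sampling. Given $A$, they are independent of each other and of the streams, with law $Q_1$ for signals and $Q_0$ for nulls. These laws are fixed, and $\log(dQ_1/dQ_0)$ is bounded. As in Bose and Bartroff (2025), FWE control is required for every realization of the covariates. Let $\chi(\theta)=\log E_{Q_0}(dQ_1/dQ_0)^\theta$.

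**Theorem 6.1 (Value of a Covariate).** Under the assumptions of Theorem 5.2, the smallest unconditional ESS differs from $N_0-G_*$ by at most $1+o(1)$, where

$$G_*=\frac{\chi(\theta_0)/\theta_0+\chi(\theta_1)/(1-\theta_1)}{\psi(\theta_0)/\theta_0+\psi(\theta_1)/(1-\theta_1)}.$$

If the covariate takes finitely many values, the self-weighted procedure with $u_j=U_j$ attains the smallest ESS up to $o(1)$ without knowing $Q_0$ or $Q_1$.

*Proof.* Given the covariates, $A$ has law proportional to $\prod_{j\in A}W_j$, where $W_j=(dQ_1/dQ_0)(U_j)$. This prior is compatible with the binned log-weights as contexts, and with $u_j=U_j$ in the finite case. Theorems 5.1 and 5.2 hold uniformly in the covariates.

By the law of large numbers, the two averages in $G(A)$ converge in probability to $e^{\chi(\theta_0)}$ and $e^{\chi(\theta_1)}$. They are bounded away from 0 and $\infty$, so $\mathbb E\,G(A)\to G_*$. ∎

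**Remark 6.1 (An Exchange Rate).** Let $D_\theta$ denote Rényi divergence. When $\rho=0$,

$$G_*=\frac{D_{\theta_*}(Q_1\|Q_0)}{D_{\theta_*}(P_1\|P_0)}.$$

The value of a covariate, measured in observations, is thus the ratio of its divergence to that of one observation. The order $\theta_*$ is determined by the streams alone.

## 7 Numerical Illustration

The simulation of Bose and Bartroff (2025) uses Gaussian streams with $\mu=0.15$. Its binary covariate equals 1 with probability $p_1$ for signals and $p_0$ for nulls. For this model and $\rho=0$, Theorem 6.1 gives

$$G_*=-\frac{8}{\mu^2}\log\Big(\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\Big).$$

| Scenario | $p_1$ | $p_0$ | Limiting ratio of learned weights | Saving $G_*$ per stream |
|---|---|---|---|---|
| Informative | 0.6897 | 0.0345 | 62.2 | 126.0 |
| Misinformative | 0.0055 | 0.1105 | 0.045 | 12.6 |
| Noisy | 0.1 | 0.1 | 1 | 0 |

Their study used the weight ratio 5 in all three scenarios and found losses in the last two. With learned weights, the noisy covariate is asymptotically harmless and the misleading one is useful. The table contains limiting values. It is not a simulation, and we make no claim about its accuracy at their $\alpha=0.05$ and $J\le400$.

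## 8 Conclusion

For many homogeneous streams in the regime (2.1), a single valid procedure extracts the full benefit of bounded prior information, up to $o(1)$ observations. It loses only $o(1)$ when that information is worthless. Under a density condition, the benefit is an explicit function of two fractional moments of the local weights, up to one observation.

We have not treated heterogeneous streams, sparse signal sets, fixed $\alpha$, or levels smaller than every power of $J$. It also remains open whether a closed-form stopping rule can attain the same precision.

## A Appendix

### A.1 Proof of Lemma 4.1

(a) The fallback test gives $v(\nu,\alpha/2)\le KL$. The function $v(\nu,\cdot)$ is nonincreasing, and randomizing between rules shows that it is convex. The level $\alpha'$ is an average of $\alpha$ and $\alpha/2$, with weight $4/L^2$ on the latter. The second bound follows.

(b) The law (4.1) is unchanged by a common shift. Write $e_i=z_i'-z_i-s$. The ratio of the laws for $z'$ and $z$ is at most

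$$\max_{B,B'}\exp\Big(\sum_{i\in B}e_i-\sum_{i\in B'}e_i\Big)\le\exp\sum_i|e_i|.$$

Since costs are nonnegative, the same factor bounds the ratio of the risks of any rule.

(c) Conditioning on $(z,k)$ shows that $E_\nu V_\Lambda$ is the infimum of the expected time plus $\Lambda$ times the error probability. By (b), nearly optimal rules can be chosen piecewise constant in $z$, so they are measurable. This proves the inequality.

Let $-\Lambda$ be a subgradient of $v(\nu,\cdot)$ at $\alpha$. A rule with error probability $e$ has expected time at least $v(\nu)-\Lambda(e-\alpha)$, which gives equality. Moreover, $\Lambda\alpha/2\le v(\nu,\alpha/2)\le KL$.

For $\Lambda=O(L/\alpha)$ and a configuration of $M$ points, the fallback test at level $\alpha$ gives $V_\Lambda\le K(L+\log(M+1))$. As $M$ is Poisson with mean at most $J$, the second moment bound follows.

(d) The two labelled processes can be coupled to agree with probability at least $1-J^{-c}$. With $\Lambda=\Lambda(\nu)$, part (c) and Cauchy–Schwarz give

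$$v(\nu)\le E_{\nu'}V_\Lambda-\Lambda\alpha+o(1)\le v(\nu')+o(1).$$

Interchange $\nu$ and $\nu'$ for the reverse bound.

(e) Translation is an invertible change of the observed positions. Given the problem with intensities $r\nu$, simulate further labelled points with intensities $(1-r)\nu$, together with their streams. Apply a rule for $\nu$ to the union. Whenever its decision is correct, so is its restriction to the original points. If that restriction has the wrong size, replace it arbitrarily. ∎

### A.2 Proof of Lemma 4.2

Equations (2.2) imply

$$1+t\psi(\theta_0)-\theta_0a=0,\qquad 1+t\psi(\theta_1)+(1-\theta_1)b=0.$$

Also $E_0e^{\theta\lambda(n)}=E_1e^{(\theta-1)\lambda(n)}=e^{n\psi(\theta)}$. Markov's inequality at $\theta_0$ and $\theta_1$ therefore gives, for all real $y$,

$$\begin{aligned}JP_0\{\lambda(n)\ge(a+y)L\}&\le KJ^{C\delta^3-\theta_0y},\\ JP_1\{\lambda(n)\le(b-y)L\}&\le KJ^{C\delta^3-(1-\theta_1)y},\end{aligned}\tag{A.1}$$

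and

$$\begin{aligned}JP_1\{\lambda(n)\le(a-y)L\}&\le KJ^{C\delta^3+a-(1-\theta_0)y},\\ JP_0\{\lambda(n)\ge(b+y)L\}&\le KJ^{C\delta^3-b-\theta_1y}.\end{aligned}\tag{A.2}$$

(a) Taking $y=-\omega$ in (A.1) gives $P_h(\lambda(n)\in I)\le J^{3\delta-1}$. Thus $|S|>J^{4\delta}$ has probability at most $J^{-\delta}$. The probability that $S$ contains two neighbors is at most $K_0J^{6\delta-1}$.

Now take $y=\delta^2$. Except with probability $J^{-c}$, every null is below $(a+\delta^2)L$ and every signal is above $(b-\delta^2)L$. This implies (4.2).

(b) If $\hat A\ne A\setminus S$, then a signal lies below $I$ or a null lies above $I$. In the first case, (4.2) forces some null to be at least $(b-\delta^2)L$. By independence and (A.2), these two events occur together with probability at most

$$KJ^{-\rho+2C\delta^3+\delta^2-(1-\theta_0)\delta}.$$

In the second case, (4.2) forces some signal to be at most $(a+\delta^2)L$. The same bound holds with $\theta_1$ in place of $1-\theta_0$. For small $\delta$, both bounds are at most $J^{-\rho-c}$. Since $\alpha=J^{-\rho+o(1)}$, the claim follows.

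(c) Mark each point by its cell $(u,h)$. In both processes the cells are independent. Given the cell counts, the positions have the same law in both. The count in a cell is $\mathrm{Bin}(M,p)$ in one process and $\mathrm{Poisson}(M'p)$ in the other, where $M\le M'\le M+3\sigma$ and $p\le J^{3\delta-1}$. For $0\le i\le M$,

$$\binom Mi p^i(1-p)^{M-i}\le e^{(3\sigma+i)p}\,\frac{(M'p)^i}{i!}e^{-M'p}.$$

On configurations with at most $J^{4\delta}$ points, the likelihood ratio is therefore at most

$$\exp\{(6d\sigma+J^{4\delta})J^{3\delta-1}\}\le1+J^{-c}.$$

Together with (a), this also gives the total variation bound. ∎

### A.3 Proof of Proposition 4.1

Let $\mathcal E=\Omega\cap\{\hat A=A\setminus S\}$. On $\mathcal E$ we have $k=|A\cap S|$. Also $u_j(\hat A)=u_j(A)$ for $j\in S$, because the neighbors of $j$ lie outside $S$. So step 3 receives exactly the positions and signal count of $Z^{\hat\tau}$.

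Condition on the observations up to time $n$. On $\mathcal E$, (4.4) shows that the conditional law of $\hat\tau$ is at most $1+J^{-c}$ times the law of $\tau^+$. By Lemma 4.2(c), any nonnegative functions $F_\tau$ satisfy

$$\mathbb E_A[F_{\hat\tau}(Z^{\hat\tau});\mathcal E]\le(1+J^{-c})\,\mathbb E_A\big[E_{\nu^{\tau^+}}F_{\tau^+}\big].\tag{A.3}$$

First let $F_\tau$ be the error probability of $\mathcal R_\tau$ given the labelled configuration. Adding the errors from Lemma 4.2(b) and the fallback test gives

$$\mathbb P_A(\hat D\ne A)\le(1+J^{-c})\alpha(1-2/L^2)+\alpha J^{-c}+\alpha/L^2\le\alpha.$$

Next let $F_\tau$ be the conditional expected time of $\mathcal R_\tau$. By (A.3) and Lemma 4.1(a), its untruncated running time on $\mathcal E$ has expectation at most $\mathbb E_Av(\tau^+)+o(1)\le KL$. Off $\mathcal E$, step 3 contributes at most $L^3J^{-c}$ to the ESS.

By Markov's inequality, step 4 is reached with probability at most $J^{-c}+K/L^2$. It lasts at most $KL$ steps, so it contributes $o(1)$. ∎

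### A.4 Proof of Lemma 5.1

Put $t'=t-\delta^3$. For small $\delta$, there is $\theta\in(0,1)$ near $\theta_0$ with $t'\psi'(\theta)=a$. Since $\psi(\theta)<0$ and $\theta_0$ maximizes $\theta a-t\psi(\theta)$,

$$t'\{\theta\psi'(\theta)-\psi(\theta)\}=\theta a-t'\psi(\theta)<\theta a-t\psi(\theta)\le1.$$

The left side remains below 1 when $\theta$ is increased slightly. Tilting by that larger value and applying the law of large numbers gives, for some $c_1>0$,

$$P_0\{\lambda(n)\ge(a+c_1)L\}\ge J^{c_1-1}.$$

Symmetrically, $P_1\{\lambda(n)\le(b-c_1)L\}\ge J^{c_1-1}$, after decreasing $c_1$ if needed. Except with probability $2\exp(-J^{c_1}/K)$, there are thus a null $j$ and a signal $i$ with $\lambda^j(n)-\lambda^i(n)\ge(2c_1-\rho)L$.

Define

$$Y=\sum_{B\ne A}\frac{\pi(B)}{\pi(A)}\left.\frac{d\mathbb P_B}{d\mathbb P_A}\right|_{\mathcal F_n}.$$

On the event just described, the set $B$ obtained by swapping $i$ and $j$ shows that $Y\ge J^{2c_1-\rho}/K\ge\alpha J^{c_1}$. A change of measure gives

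$$\mathbb E_\pi[Y;\,T\le n,\ D=A]=\sum_B\pi(B)\,\mathbb P_B(T\le n,\ D\ne B)\le\alpha.$$

Hence $\mathbb P_\pi(T\le n,\ D=A)\le J^{-c}$. Adding $\mathbb P_\pi(D\ne A)\le\alpha$ finishes the proof. ∎

### A.5 Proof of Lemma 5.2

Write $\tau=\tau(A)$. For contexts $u,u'$, put

$$g(A)=e^{-w_u}\tau_{u,1}\tau_{u',0}-e^{2\zeta-w_{u'}}\tau_{u,0}\tau_{u',1}.$$

Fix distinct non-neighbors $i,j$. Consider the sets $A$ in which $i$ is a signal with context $u$ and $j$ is a null with context $u'$. Swapping the two statuses maps these bijectively to the sets $A'$ in which $i$ and $j$ have the same contexts and the opposite statuses. Compatibility and the degree bound give

$$\pi(A)e^{-w_u}\le\pi(A')e^{2\zeta-w_{u'}},\qquad g_+(A)\le g_+(A')+KJ.$$

Multiply these inequalities and sum over $A$, $i$ and $j$. Only $O(J)$ pairs $(i,j)$ have been omitted, and $|g|\le KJ^2$. Therefore

$$\mathbb E_\pi[e^{-w_u}\tau_{u,1}\tau_{u',0}\,g_+]\le\mathbb E_\pi[e^{2\zeta-w_{u'}}\tau_{u,0}\tau_{u',1}\,g_+]+KJ^3,$$

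which says that $\mathbb E_\pi g_+^2\le KJ^3$. Except with probability $Kd^2J^{-0.6}$, we then have $g\le J^{1.8}$ for every ordered pair of contexts.

Sum these bounds over $u'$, first for the pairs $(u,u')$ and then for the pairs $(u',u)$. Dividing by $J-m$ gives

$$\tau_{u,1}=\Gamma e^{w_u}\tau_{u,0}(1+O(\zeta))+O(J^{0.82}).$$

For a common context, both entries are thus at least $cJ^{0.95}$. The additive error, and any perturbation from $\Xi^+$, change their log-ratio by $O(J^{-0.13})$. This proves (5.1).

For an unknown signal count, flip one status instead of swapping two. Apply the same argument to

$$g=e^{-w_u}\tau_{u,1}-e^{\zeta}\tau_{u,0}\qquad\text{and}\qquad g=\tau_{u,0}-e^{\zeta-w_u}\tau_{u,1}.$$

A flip changes either function by $O(1)$, and there are $J$ streams to sum over, so $\mathbb E_\pi g_+^2\le KJ$. Except with probability $KdJ^{-0.6}$, all these functions are at most $J^{0.8}$. This gives (5.1) with $\Gamma=1$. ∎
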